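# Solving Long-run Average Reward Robust MDPs with Relative Uncertainty in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (RMDPs) model planning when transition probabilities are only known to lie in uncertainty sets. Chatterjee et al. reduced long-run average reward polytopic RMDPs to turn-based stochastic games, with one action per polytope vertex. Such games can now be solved in polynomial time, but the number of arithmetic operations grows with the bit length of the data. We give a different reduction, to polynomially many linear programs and discounted games whose horizon does not depend on that of the RMDP. It solves every polytopic RMDP exactly, whether the polytopes are given by vertices or by inequalities. The number of operations is polynomial in the dimensions, the bit length of the constraint matrices, and the logarithm of the *distortion*, the largest factor by which the environment can change how often a policy visits a state. In particular, for vertex lists and intervals the problem is strongly polynomial whenever each probability is known up to a constant, or even exponential, factor. Rewards, nominal probabilities, chain structure and mixing times are unrestricted.

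## 1 Introduction

**Robust Markov decision processes.** The transition probabilities of a Markov decision process (MDP) [21] are usually estimates. An RMDP [14, 19] attaches a set of possible distributions to every state-action pair and evaluates a policy against an environment that chooses from these sets. A natural case is *relative* uncertainty: a failure probability may be extremely small, yet known up to a factor of ten.

**Long-run average reward RMDPs.** Rare transitions matter most for the long-run average objective, since they can decide where a run stays forever. Chatterjee, Goharshady, Karrabi, Novotný and Žikelić [7] reduced this problem, for polytopic uncertainty sets, to finite turn-based stochastic games (TBSGs). For polytopes given by their vertices, they deduced membership in NP ∩ coNP and a randomized subexponential algorithm.

**Prior work and challenges.** OpenAI [20] recently gave a strongly polynomial algorithm for linear programming, and hence for MDPs. The same work approximates fixed points of maximum-norm contractions in polynomial time (see also [9]). This puts TBSGs, and so the problem of [7], in P. Discounted RMDPs given by halfspaces were placed in NP in [23] and solved in polynomial time in [27]. Two limitations remain.

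- *Dependence on the numbers.* These algorithms for games and RMDPs approximate the value until it can be rounded. Their operation counts therefore grow with the bit length of the probabilities. The general bounds we know of that avoid this are subexponential [26].
- *Dependence on the horizon.* The strongly polynomial bounds for TBSGs [13] and RMDPs [4, 25] fix the discount factor, whereas the long-run average objective needs it arbitrarily close to 1.

**Our contributions.** We show that the operation count need only depend on how much the environment can change, and not on the MDP being changed.

1. We reduce a long-run average polytopic RMDP to linear programs and discounted TBSGs whose horizon depends only on the dimensions and the distortion κ. Vertices are never enumerated.
2. We obtain an exact algorithm whose operation count is polynomial in log κ (Theorem 1). It always runs in polynomial time. It is strongly polynomial under relative uncertainty (Corollary 1), a class that contains all MDPs.
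3. Every polytopic RMDP can be solved exactly after shrinking its uncertainty sets by a factor 1 − η, with log(1/η) in place of log κ (Corollary 2).

We do not obtain a strongly polynomial algorithm for all polytopic RMDPs.

**Related work.** We use two results of [20] as black boxes. The form of our bound follows Tardos and Vavasis–Ye [24], and the distortion resembles the mismatch coefficient of Kakade and Langford [15]. Our central points are modeled on the max central path of [2], and our change of coordinates is in the spirit of hidden Z-matrices [18]. Lemma 6 is a variant of a lemma of Goemans [22]; related counts were used for RMDPs in [4]. Lemma 5 is a quantitative form of Abhyankar's inequality [1], proved by Siegel's pigeonhole argument. The algorithm of [20] also relies on a polynomial bound on a number of scales. In another direction, [17] extends the correspondence of [7] to partial observation.

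## 2 Preliminaries and Models

**Robust MDPs.** Let $S$ be a set of $n$ states and $A$ a set of $m$ actions. Each action $a$ belongs to one state $s(a)$, and $A_s\neq\emptyset$ is the set of actions of $s$. Action $a$ has a reward $r_a$ and a nonempty set $\mathcal P_a$ of distributions on $S$. At each step the agent picks an action $a$, and the environment picks the next-state distribution from $\mathcal P_a$. Both may use the history. As in [7], the agent maximizes the worst-case expectation of the lower limit of the average reward.

**Assumption: polytopic RMDPs.** The uncertainty sets are given as
$$\mathcal P_a=\{R_az : B_az=b_a,\ z\ge 0\}.$$
The feasible set of $z$ is bounded, $B_a$ is an integer matrix with entries of at most $\beta$ bits, and $R_a,b_a,r_a$ are rational. Every rational polytope of distributions has this form. Vertex lists, intervals, and $L^1$- and $L^\infty$-balls all have $\beta=O(1)$. For a vertex list, $B_a$ is a row of ones.

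A *corner* is a point $R_az$ with $z$ a basic feasible solution. Every vertex of $\mathcal P_a$ is a corner. The input consists of $N$ numbers, each a pair of integers, of total bit length $L$. An algorithm is *strongly polynomial* if it uses $\mathrm{poly}(N)$ arithmetic operations and comparisons on numbers of $\mathrm{poly}(L)$ bits.

**Occupancy and distortion.** Below, $\sigma$ is a positional, possibly randomized, agent policy, and $\pi=(p_a)_{a\in A}$ is a positional environment policy. We call $\pi$ a *corner policy* if all $p_a$ are corners.

For a discount factor $\gamma\in(0,1)$, let $x_a(\sigma,\pi)$ be the expected discounted number of plays of $a$, summed over the $n$ initial states. Put $x_s=\sum_{a\in A_s}x_a$. The map $\sigma\mapsto x(\sigma,\pi)$ is a bijection onto
$$X(\pi)=\Big\{x\ge0 : x_s-\gamma\sum_a x_ap_a(s)=1\text{ for all }s\Big\}$$
[21, Section 6.9]. The *distortion* is
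$$\kappa_\gamma=\sup_{\sigma,\pi,\pi',s}\frac{x_s(\sigma,\pi)}{x_s(\sigma,\pi')},\qquad \kappa(\mathcal M)=\sup_\gamma\kappa_\gamma .$$
The same ratio bound applies to each $x_a$. Since $1\le x_s\le n/(1-\gamma)$, we have $\kappa_\gamma\le n/(1-\gamma)$. An MDP has distortion 1.

**Lemma 1.** *If stochastic matrices satisfy $P/K\le P'\le KP$ entrywise, then $(I-\gamma P')^{-1}\le K^{2n}(I-\gamma P)^{-1}$ entrywise.*

*Proof.* This is a classical estimate [10]. By the matrix-tree theorem [6], the determinant of $I-\gamma P$ and the entries of its adjugate are polynomials in $1-\gamma$ and the off-diagonal entries of $\gamma P$. They have degree at most $n$ and nonnegative coefficients, so each changes by a factor of at most $K^n$. ∎

**Problem statement.** To *solve* an RMDP is to compute its exact value at every state and pure positional optimal policies for both players.

**Theorem 1 (Main result).** *A deterministic algorithm solves every long-run average reward polytopic RMDP $\mathcal M$ with*
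$$\mathrm{poly}\big(N,\ \beta,\ \min\{\log\kappa(\mathcal M),\,L\}\big)$$
*arithmetic operations and comparisons, on numbers of $\mathrm{poly}(L)$ bits. It does not need to know $\kappa(\mathcal M)$.*

## 3 Reduction to Turn-based Stochastic Games

In Sections 3 and 4 we fix a rational $\gamma$, counted among the input numbers, and an integer $\kappa\ge\max\{2,\kappa_\gamma\}$. Our operation counts depend on $\gamma$ only through $\kappa$. Appendix C then chooses $\gamma$ close enough to 1.

### 3.1 Background on Games and Discounted RMDPs

We use the following two results.

**Fact A** ([20]; see also [28]). *Linear programming is strongly polynomial.*

**Fact B** ([20, Theorem 2], in the form of [5, Theorem 2.5]). *Let $O:\mathbb Z^n\to\{-1,1\}^n$ be an oracle. Call $(\varsigma,b)\in\{-1,1\}\times\mathbb Z^n$ consistent if, for all $k\in\mathbb Z^n$ and all $i$,*
$$\varsigma(b_i-k_i)=\max_j\varsigma(b_j-k_j)\ge0\quad\Longrightarrow\quad O_i(k)=\varsigma .$$
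*Given $\ell$, a deterministic oracle algorithm running in time $\mathrm{poly}(n,\ell)$ finds $k$ such that $\varsigma(b-k)\le0$ for all consistent pairs with $\|b\|_\infty\le2^\ell$.*

The following consequence is standard (compare [5, Lemma 2.3]).

**Lemma 2.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be a monotone $(1-1/\Theta)$-contraction in the maximum norm, with fixed point $z^*$. Given $R\ge1$ and $\eta\in(0,1)$, an algorithm that queries only the signs of $\Phi(z)-z$ stops in time $\mathrm{poly}(n,\log(\Theta R/\eta))$. If $\|z^*\|_\infty\le R$, its output is within $\eta$ of $z^*$.*

*Proof.* Round $z^*\mp\frac\eta2\mathbf 1$ to points $z^-,z^+$ of the grid of spacing $\eta/(8\Theta)$. Then $\Phi(z^-)>z^-$ and $\Phi(z^+)<z^+$. If $z^-_i-z_i=\max_j(z^-_j-z_j)=c\ge0$, then $\Phi_i(z)\ge\Phi_i(z^-)-c>z_i$. The symmetric statement holds for $z^+$. Fact B therefore returns a grid point between $z^-$ and $z^+$. ∎

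**Values.** The *advantage* of $a$ at $v\in\mathbb R^S$ is
$$q_a(v)=r_a+\gamma\min_{p\in\mathcal P_a}p\cdot v-v_{s(a)}.$$
A policy $\pi$ is *greedy* for $v$ if every $p_a$ attains this minimum.

Let $v^*$ be the discounted value, $v^\sigma$ the worst-case value of $\sigma$, and $v^\pi$ the optimal value of the MDP obtained by fixing $\pi$. We use these standard facts [14, 19]:

- $v^\sigma\le v^*\le v^\pi$, and both $q(v^*)$ and $q(v^\pi)$ are nonpositive.
- A policy greedy for $v^\sigma$ is a best response to $\sigma$.
- If $\max_{a\in A_s}q_a(v)\ge0$ for all $s$, then $v\le v^*$.

The equations defining $X(\pi)$ give, for every $v$ and every $x=x(\sigma,\pi)$,
$$r\cdot x=\mathbf 1\cdot v+\sum_a x_a\big(r_a+\gamma p_a\cdot v-v_{s(a)}\big). \tag{1}$$

**Regret and certificates.** The *regret* of $\sigma$ is $g(\sigma)=\mathbf 1\cdot(v^*-v^\sigma)$. Define the nonnegative *slacks*
$$d_a=-q_a(v^*),\qquad t_a(p)=\gamma\Big(p\cdot v^*-\min_{p'\in\mathcal P_a}p'\cdot v^*\Big).$$
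Taking $v=v^*$ in (1) gives
$$\mathbf 1\cdot v^*-r\cdot x=\sum_a x_a\big(d_a-t_a(p_a)\big). \tag{2}$$

A *certificate* is a corner policy $\pi$ together with a pure optimal policy $\sigma$ of the MDP that it defines. Its *gap* is $\delta=\mathbf 1\cdot(v^\pi-v^\sigma)$. The gap is computable and bounds both $g(\sigma)$ and $\mathbf 1\cdot(v^\pi-v^*)$. We seek a certificate of gap 0.

**Lemma 3.** *Let $q(v)\le0$ and $e=\mathbf 1\cdot(v-v^*)$. For all $\sigma,\pi$,*
$$\frac{g(\sigma)+e}{\kappa}\le-q(v)\cdot x(\sigma,\pi)\le\kappa\,(g(\sigma)+e).$$
*Moreover, if $\pi$ is a best response to $\sigma$, then $x_a(\sigma,\pi)\,t_a(p_a)\le\kappa g(\sigma)$ for all $a$.*

*Proof.* We have $g(\sigma)+e=\mathbf 1\cdot v-\min_\pi r\cdot x(\sigma,\pi)$. By (1), the quantity $-q(v)\cdot x(\sigma,\pi)$ is at most $g(\sigma)+e$ when $\pi$ is greedy for $v$. It is at least $g(\sigma)+e$ when $\pi$ is a best response. As a nonnegative combination of occupancies, it varies with $\pi$ by a factor of at most $\kappa$.

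For the last claim, (2) gives $\sum_a x_at_a(p_a)=d\cdot x-g(\sigma)\le\kappa g(\sigma)$. ∎

### 3.2 Reduction

**Intuition.** To obtain a gap of at most $\mu$, we start from a policy that has regret comparable to $\mu$ and plays every action about as often as any such policy can. We build a game in which the agent may reweight this policy only by bounded factors. Neither player can then change the occupancies much. This allows a change of coordinates that removes the long horizon exactly.

**Central points.** For a *level* $\mu>0$, define the *range* of action $a$ by
$$\rho_a(\mu)=\inf_{\sigma,\pi:\ x_a(\sigma,\pi)>0}\frac{g(\sigma)+\mu}{x_a(\sigma,\pi)}.$$
It is positive and finite, and is used only in the analysis. By definition,
$$x_a(\sigma,\pi)\,\rho_a(\mu)\le g(\sigma)+\mu. \tag{3}$$
For an integer $M\ge1$, a vector $\bar x=x(\bar\sigma,\bar\pi)$ is *$M$-central at $\mu$* if
$$g(\bar\sigma)\le M\mu\qquad\text{and}\qquad \bar x_a\ge\frac{\mu}{M\rho_a(\mu)}\ \text{ for all }a.$$

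**Formal definition.** Given a positive vector $\bar x=x(\bar\sigma,\bar\pi)$ and an integer $M$, put $\lambda=8mn\kappa^3M^2$. In state $s$ of the game:

- Max chooses $k\in A_s$. This sets the weights $w_k=(1+\lambda)\bar x_k$ and $w_a=\bar x_a$ for the other $a\in A_s$.
- Min then chooses $p_a\in\mathcal P_a$ for each $a\in A_s$.
- An action $a$ is drawn with probability proportional to $w_a$, and the next state is drawn from $p_a$.

Min's choices are never listed. We only evaluate the weighted Bellman residual
$$H_s(v)=\sum_{a\in A_s}\bar x_aq_a(v)+\lambda\max_{a\in A_s}\bar x_aq_a(v).$$

**Theorem 2 (Correctness).** *Let $\bar x$ be $M$-central at $\mu$, and suppose $0\le H_s(v)\le\mu$ for all $s$. Then every certificate $(\sigma,\pi)$ with $\pi$ greedy for $v$ has gap at most $\mu$.*

*Proof.* Write $q=q(v)$. Since $H_s(v)\ge0$, we have $\max_{a\in A_s}q_a\ge0$ for each $s$. Hence $v\le v^*$.

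*Step 1: positive advantages are small.* Let $\omega_s=x_s(\bar\sigma,\pi)/\bar x_s\in[1/\kappa,\kappa]$. By (1),
$$\sum_s\omega_s\sum_{a\in A_s}\bar x_aq_a=r\cdot x(\bar\sigma,\pi)-\mathbf 1\cdot v\ge-g(\bar\sigma)\ge-M\mu .$$
Summing the inequalities $\omega_sH_s(v)\le\kappa\mu$ therefore gives
$$\lambda\sum_s\omega_s\max_{a\in A_s}\bar x_aq_a\le(n\kappa+M)\mu\le2n\kappa M\mu .$$
All terms on the left are nonnegative, so $\bar x_aq_a\le2n\kappa^2M\mu/\lambda$ for every $a$. Centrality and the choice of $\lambda$ give $q_a\le\rho_a(\mu)/(4m\kappa)$.

*Step 2: the gap is small.* Let $x=x(\sigma,\pi)$, and split $q=q^+-q^-$ into its positive and negative parts. By Step 1 and (3),
$$Q:=q^+\cdot x\le\frac{g(\sigma)+\mu}{4\kappa}.$$
By (1), $\mathbf 1\cdot v^\pi=\mathbf 1\cdot v+q\cdot x\le\mathbf 1\cdot v+Q$. Since $v^\pi\ge v$, we also get $q^-\cdot x\le Q$.

Let $\pi'$ be a best response to $\sigma$. By (1) again,
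$$\mathbf 1\cdot v^\sigma\ge\mathbf 1\cdot v-q^-\cdot x(\sigma,\pi')\ge\mathbf 1\cdot v-\kappa Q.$$
Thus $\delta\le2\kappa Q\le(g(\sigma)+\mu)/2\le(\delta+\mu)/2$, and so $\delta\le\mu$. ∎

**Theorem 3 (Complexity, proof in Appendix A).** *Given any positive $\bar x=x(\bar\sigma,\bar\pi)$, a level $\mu$ and an integer $M$, one can compute a vector $v$ with $\mathrm{poly}(N,\log(\kappa M))$ operations. If $\bar x$ is $M$-central at $\mu$, then $0\le H_s(v)\le\mu$ for all $s$.*

We write $\mathrm{Solve}(\bar x,\mu,M)$ for the certificate obtained from a corner policy greedy for this $v$.

### 3.3 Finding Central Points

Central points can be found in any ordinary MDP whose objective roughly tracks the regret. For $f\in\mathbb R^A$ and an integer $C\ge1$, call $(\pi,f)$ *$C$-faithful at $\mu$* if some constant $f_0$ satisfies
$$g(\sigma)/C-C\mu\ \le\ f_0-f\cdot x(\sigma,\pi)\ \le\ C\,(g(\sigma)+\mu)\qquad\text{for all }\sigma. \tag{4}$$

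The procedure $\mathrm{Center}(\pi,f,\mu)$ first computes $f^*=\max_{x\in X(\pi)}f\cdot x$. For each $a$, it finds a point $x^{(a)}$ maximizing $x_a$ over $\{x\in X(\pi):f\cdot x\ge f^*-\mu\}$. It returns the average $\bar x$ of these $m$ points.

**Lemma 4.** *The vector $\bar x$ is positive. If $(\pi,f)$ is $C$-faithful at $\mu$, then $\bar x$ is $3m\kappa C^2$-central at $\mu$.*

*Proof.* Let $\ell(x)=f^*-f\cdot x$. Mixing any $x\in X(\pi)$, with weight $\mu/(\ell(x)+\mu)$, into a maximizer of $f$ gives a point with $\ell\le\mu$. Hence
$$x^{(a)}_a\ge\frac{\mu\,x_a}{\ell(x)+\mu}, \tag{5}$$
which proves positivity.

Now assume (4). Its lower bound, and its upper bound at an optimal $\sigma$, give $|f_0-f^*|\le C\mu$. Therefore
$$g(\sigma)/C-2C\mu\le\ell(x(\sigma,\pi))\le Cg(\sigma)+2C\mu .$$
As $\ell(\bar x)\le\mu$, the left inequality gives $g(\bar\sigma)\le3C^2\mu$. The right inequality and (5) give, for all $\sigma$ and $\pi'$,
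$$\bar x_a\ge\frac{\mu\,x_a(\sigma,\pi')}{3m\kappa C\,(g(\sigma)+\mu)} .$$
Taking the supremum over $\sigma,\pi'$ finishes the proof. ∎

## 4 Algorithm for Long-run Average RMDPs

**Outline.** Halving the level repeatedly would take a number of steps that depends on $L$. To skip levels, we need one MDP that stays faithful over many of them.

For each action we store a corner $p_a$ and a bound $u_a\ge t_a(p_a)$. The stored corners define an MDP, in which the agent may profit from a corner being suboptimal. To prevent this, we subtract the penalty $u_a$ from the rewards of the actions in a set $Z$.

The penalized MDP can stop being faithful for only two reasons. Either a penalty is much larger than its action's range, or an unpenalized corner has a slack that is significant compared with the range. In the first case we drop the penalty, and in the second we restore all penalties. We show that both happen only polynomially often.

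**Algorithm details.** Set
$$M_1=12m\kappa^3,\quad U=\kappa^2M_1^2,\quad \theta=\frac1{4m\kappa U},\quad C_2=\frac{2mU}{\theta},\quad M_2=3m\kappa C_2^2 .$$
The algorithm keeps a current certificate $(\sigma^c,\pi^c)$ with gap $\delta$. It halts as soon as it finds a certificate of gap 0.

A *probe at $\mu$* computes $\mathrm{Solve}(\mathrm{Center}(\pi,f,\mu),\mu,M_2)$. It *succeeds* if the resulting gap is at most $\mu$, and in that case the result becomes the current certificate.

```
Algorithm 1
 1  π = (p_a) ← any corner policy; compute a first certificate from π
 2  u_a ← 1 + 2‖r‖∞/(1−γ) for all a;  Z ← A
 3  repeat
 4      f_a ← r_a − u_a if a ∈ Z, and f_a ← r_a otherwise
 5      μ ← Search(π, f)
 6      x(σ̄,π) ← Center(π, q(v^{π^c}), μ)
 7      π' = (p'_a) ← a corner policy greedy for v^σ̄
 8      u'_a ← κ M_1 μ / x_a(σ̄,π') for all a
 9      Y ← {a ∈ Z : u'_a ≤ θ u_a}
10      if Y ≠ ∅ then Z ← Z \ Y  else Z ← A        (a reset)
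11      for all a with u'_a < u_a:  (p_a,u_a) ← (p'_a,u'_a)

Search(π, f)
12  low ← 0
13  while δ > 2·low                                 (a pass)
14      δ_0 ← δ;  μ ← δ/2
15      while μ > low and the probe at μ succeeds:  μ ← δ²/δ_0
16      low ← max(low, μ)
17  return low
```

**Counting scales.** The analysis rests on two lemmas, proved in Appendix B. An integer polynomial has *size at most $D$* if its degree is at most $D$ and the absolute values of its coefficients sum to at most $2^D$.

**Lemma 5.** *Fix $y\in\mathbb R^N$. Suppose each of $\alpha_1,\dots,\alpha_J$ is a quotient of the values at $y$ of two integer polynomials of size at most $D$. If $\alpha_1\ge2$ and $\alpha_{j+1}\ge\alpha_j^2$ for all $j$, then $J=O(N^2\log(ND))$.*

**Lemma 6.** *There is $\Lambda=\mathrm{poly}(N,\beta)$ with the following property. For each $a$, a sequence of positive slacks $t_a(p)$ of corners, each at most half the previous one, has length at most $\Lambda$.*

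**Lemma 7.** *Search makes $\mathrm{poly}(N)$ probes. Unless it finds gap 0, it returns a level $\mu$ at which a probe failed, and on return $\delta\le2\mu$.*

*Proof.* The second claim holds because `low` changes only to a level at which a probe has just failed.

Every gap equals $r\cdot x(\sigma,\pi)-r\cdot x(\sigma,\pi')$ for a pure $\sigma$ and corner policies $\pi,\pi'$. Apply Cramer's rule first to the corners and then to the values. This writes the gap as a quotient of integer polynomials of size $\mathrm{poly}(N)$ in the input numbers. The same holds for any expression $\delta_1\delta_2/(\delta_3\delta_4)$ in positive gaps. Let $J=\mathrm{poly}(N)$ be the bound of Lemma 5 for these expressions.

Within a pass, the first success gives $\delta_0/\delta\ge2$, and each later success at least squares this ratio. So a pass has at most $J$ successes and one failure.

If the first probe of a pass fails, Search returns. Otherwise the pass ends with $\mathrm{low}_{\rm new}\ge\delta^2/\delta_0$. For every such pass after the first,
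$$\Big(\frac{\delta}{\mathrm{low}_{\rm new}}\Big)^2\le\frac{\delta_0}{\mathrm{low}_{\rm new}}\le\frac{\delta_0}{\mathrm{low}_{\rm old}} .$$
Consider the ratios $\delta/\mathrm{low}$ at the starts of passes $2,3,\dots$. They exceed 2, each is at least the square of the next, and each has the form $\delta_1\delta_2/\delta_3^2$. Lemma 5, applied in reverse order, shows that there are at most $J+1$ passes. ∎

**Theorem 4.** *Algorithm 1 finds a certificate of gap 0 within $(m+1)(m\Lambda+1)$ rounds.*

*Proof.* Consider a round in which the algorithm does not halt. Write $\rho_a=\rho_a(\mu)$ for the level returned in line 5.

*Step 1: the new bounds are valid and tight.* Let $v=v^{\pi^c}$. Then $q(v)\le0$ and $0\le\mathbf 1\cdot(v-v^*)\le\delta\le2\mu$. By Lemma 3, $(\pi,q(v))$ is $2\kappa$-faithful at $\mu$, with $f_0=0$. By Lemma 4, the point in line 6 is $M_1$-central.

The last claim of Lemma 3 gives the left inequality below. The bound $x_a(\bar\sigma,\pi')\ge\mu/(\kappa M_1\rho_a)$ gives the right one:
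$$t_a(p'_a)\le u'_a\le U\rho_a. \tag{6}$$
The invariant $t_a(p_a)\le u_a$ holds initially, and by (6) it is preserved. No $u_a$ ever increases.

*Step 2: every reset has a witness.* Suppose $Y=\emptyset$. We claim that, before the updates in lines 10 and 11, some $a\notin Z$ satisfies
$$t_a(p_a)>\frac{\rho_a}{2m\kappa}. \tag{7}$$
Suppose not. By (2), for every $x=x(\sigma,\pi)$,
$$\mathbf 1\cdot v^*-f\cdot x=d\cdot x+\sum_{a\in Z}x_a\big(u_a-t_a(p_a)\big)-\sum_{a\notin Z}x_at_a(p_a).$$
We bound the three terms on the right, writing $g=g(\sigma)$.

- By Lemma 3, $d\cdot x$ lies between $g/\kappa$ and $\kappa g$.
- For $a\in Z$ we have $u_a<u'_a/\theta\le U\rho_a/\theta$. By (3) and the invariant, the sum over $Z$ lies between $0$ and $(mU/\theta)(g+\mu)$.
- By (3) and the failure of (7), the sum over $a\notin Z$ lies between $0$ and $(g+\mu)/(2\kappa)$.

So $(\pi,f)$ is $C_2$-faithful at $\mu$. By Lemma 4 and Theorems 2 and 3, the probe at $\mu$ succeeds. This contradicts Lemma 7. Call an action $a\notin Z$ satisfying (7) a *witness* of the reset.

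*Step 3: the slack of a witness halves.* Let $a$ be a witness, with slack $t=t_a(p_a)>0$. By (6) and (7), the round ends with
$$u_a\le U\rho_a<2m\kappa U\,t=t/(2\theta),$$
and with $a\in Z$. Before $a$ can be a witness again, it must leave $Z$. In the round in which it leaves, $u_a$ is multiplied by at most $\theta$. From then on, $t_a(p_a)\le u_a<t/2$.

By Lemma 6, each action is a witness at most $\Lambda$ times, so there are at most $m\Lambda$ resets. Every other completed round shrinks $Z$, so at most $m$ such rounds occur in a row. ∎

Appendix C deduces Theorem 1 from Theorem 4.

## 5 Discussion and Implications

**Relative uncertainty.** An RMDP has *uncertainty ratio at most $K$* if $p(s)\le Kp'(s)$ for all actions $a$, all $p,p'\in\mathcal P_a$ and all states $s$. Lemma 1 then gives $\kappa(\mathcal M)\le K^{2n}$.

**Corollary 1.** *Long-run average reward polytopic RMDPs with uncertainty ratio at most $K$ can be solved with $\mathrm{poly}(N,\beta,\log K)$ operations. For vertex lists, intervals, and $L^1$- or $L^\infty$-balls with $K\le2^{\mathrm{poly}(N)}$, the algorithm is strongly polynomial.*

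The ratio puts no lower bound on the positive probabilities. The RMDP may be multichain or periodic, and may mix arbitrarily slowly.

**Arbitrary polytopes.** For general instances, Theorem 1 gives polynomial time. That weaker statement also follows directly from Lemma 2 and the discount factor of Appendix C. The dependence on $L$ disappears after a slight shrinking of the uncertainty sets.

Let $\bar p_a$ be the average of $n$ corners, the $s$-th of which maximizes $p(s)$ over $\mathcal P_a$.

**Corollary 2.** *For every polytopic RMDP and every rational $\eta\in(0,1)$, the RMDP with uncertainty sets $(1-\eta)\mathcal P_a+\eta\bar p_a$ can be solved with $\mathrm{poly}(N,\beta,\log(1/\eta))$ operations.*

*Proof.* On the new set, $p(s)$ lies between $\eta\bar p_a(s)$ and $n\bar p_a(s)$, so $K\le n/\eta$. The new set is represented by adding one variable constrained to equal 1. ∎

This is an exact solution of the shrunk model. We make no claim that its long-run value is close to the original one.

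**Remark (Discounted polytopic RMDPs).** The proof also solves the discounted problem exactly, for any rational $\gamma$, with $\mathrm{poly}(N,\beta,\log\kappa_\gamma)$ operations. Both corollaries hold for it with bounds independent of $\gamma$.

**Concluding remarks.** Small probabilities and long horizons are not by themselves an obstacle to solving RMDPs in strongly polynomial time. Our result is theoretical, since it inherits the large exponents of Facts A and B. Two questions remain: whether the dependence on $\beta$ can be removed, and whether the dependence on $\log\kappa$ can. The latter would give a strongly polynomial algorithm for all TBSGs.

## Appendix A. Proof of Theorem 3

**Step 1: rows and selections.** A choice of both players at state $s$ determines a *row at $s$*,
$$\alpha=\sum_{a\in A_s}w_a(e_s-\gamma p_a),$$
where $e_s$ is the unit vector. With this notation, $H_s(v)=\max\min\big(\sum_aw_ar_a-\alpha\cdot v\big)$.

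A *selection* is a matrix $F$ with one row at each state. It equals $\mathrm{diag}(W)(I-\gamma P)$, where $W_s=\sum_{a\in A_s}w_a$. Here $P$ is the transition matrix of a pair $(\sigma,\pi)$ with $\sigma_a=w_a/W_{s(a)}$.

The probabilities $\sigma_a$ and $\bar\sigma_a$ are within a factor $1+\lambda$ of each other, and so are $W_s$ and $\bar x_s$. By Lemma 1 and the definition of distortion, the vector $y^\top=\mathbf 1^\top F^{-1}$ satisfies
$$y_s=\frac{x_s(\sigma,\pi)}{W_s}\in[1/\Gamma,\Gamma],\qquad \Gamma=\kappa(1+\lambda)^{2n+1}. \tag{8}$$

**Step 2: new coordinates.** For a state $j$, let $h^j_s$ be the least expected value of $\gamma^{\text{time to reach }j}$ from $s$, when the two players cooperate. Then $h^j\ge0$ and $h^j_j=1$. For $s\ne j$, the Bellman equation says that the maximum of $\alpha\cdot h^j$ over the rows at $s$ is 0.

Let $G$ be the matrix with columns $G_j=h^j/(\mathbf 1\cdot h^j)$. Every selection satisfies
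$$y^\top FG=\mathbf 1^\top G=\mathbf 1^\top. \tag{9}$$
Given a row $\alpha$ at $j$, complete it to a selection with rows orthogonal to $h^j$. Column $j$ of (9) then reads $y_j\,\alpha\cdot G_j=1$. Hence every row $\alpha$ at a state $s$ satisfies
$$\alpha\cdot G_s\le\Gamma,\qquad \alpha\cdot G_j\le0\quad(j\ne s). \tag{10}$$

Next, let $\tau$ be the largest expected discounted sum of the rewards $1/W_s$, again with cooperating players. Then $\alpha\cdot\tau\ge1$ for all rows, and $F\tau=\mathbf 1$ for some selection $F$.

For this selection, $FG$ has nonpositive off-diagonal entries and satisfies (9) with $y>0$. It is therefore a nonsingular M-matrix, with a nonnegative inverse [3]. So $\nu=G^{-1}\tau=(FG)^{-1}\mathbf 1$ is positive, and $\mathbf 1\cdot\nu=y\cdot\mathbf 1\le n\Gamma$ by (9).

Put $E=G\,\mathrm{diag}(\nu)$ and $\Theta=n\Gamma^2$. By (10) and $E\mathbf 1=\tau$, every row $\alpha$ at $s$ has the following property:
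$$e_s-E^\top\alpha/\Theta\ \text{ is nonnegative, and its entries sum to at most }1-1/\Theta. \tag{11}$$

**Step 3: the discounted game.** Define
$$\Phi_s(z)=z_s+\frac1\Theta\Big(\frac{H_s(v^{\bar\sigma}+\mu Ez)}{\mu}-\frac12\Big).$$
This is a max-min of affine functions whose linear parts are the vectors in (11). So $\Phi$ is the Bellman operator of a TBSG with stopping probability at least $1/\Theta$. In particular, it is a monotone $(1-1/\Theta)$-contraction. Note that $\log\Theta=O(n\log(m\kappa M))$.

**Step 4: solving the game.** Suppose $\bar x$ is $M$-central at $\mu$. Since $\sum_{a\in A_s}\bar x_aq_a(v^{\bar\sigma})=0$, we have $H(v^{\bar\sigma})\ge0$. Take a selection attaining $H(v^{\bar\sigma})$, with policies $(\sigma,\pi)$, and replace $\pi$ by a best response $\pi'$ to $\sigma$. For the resulting selection, (1) gives
$$\sum_sy_sH_s(v^{\bar\sigma})\le r\cdot x(\sigma,\pi')-\mathbf 1\cdot v^{\bar\sigma}\le g(\bar\sigma)\le M\mu .$$
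By (8), $0\le H_s(v^{\bar\sigma})\le\Gamma M\mu$. The fixed point of $\Phi$ therefore satisfies $\|z^*\|_\infty\le\Theta\|\Phi(0)\|_\infty\le\Gamma M$.

Apply Lemma 2 with $R=\Gamma M$ and $\eta=1/(4\Theta)$. Its output satisfies $\|\Phi(z)-z\|_\infty\le1/(2\Theta)$. Hence $v=v^{\bar\sigma}+\mu Ez$ satisfies $0\le H_s(v)\le\mu$ for all $s$.

**Step 5: cost.** Evaluating $H$ takes $m$ linear programs. The remaining vectors solve the following programs:

- $v^{\bar\sigma}$ maximizes $\mathbf 1\cdot v$ subject to $\sum_{a\in A_s}\bar\sigma_aq_a(v)\ge0$ for all $s$.
- $h^j$ maximizes $\mathbf 1\cdot h$ subject to $h_j=1$ and $\alpha\cdot h\le0$ for all rows at states other than $j$.
- $\tau$ minimizes $\mathbf 1\cdot\tau$ subject to $\alpha\cdot\tau\ge1$ for all rows.

For a fixed state and choice of Max, each constraint bounds from below a nonnegative combination of terms $\min_{p\in\mathcal P_a}p\cdot\xi$, where $\xi$ is $v$, $h$ or $-\tau$. By duality, such a term equals $\max\{b_a\cdot\zeta:B_a^\top\zeta\le R_a^\top\xi\}$. So all three are linear programs of dimension $\mathrm{poly}(N)$, and Fact A applies.

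Every step is well defined and has the stated cost even if $\bar x$ is not central or $\kappa<\kappa_\gamma$. ∎

## Appendix B. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Let $k=N+2$, and let $T=2^b$ be the least power of two exceeding $(4kD)^{N+1}$. We show that $J\le(k-1)b$.

Otherwise, keep every $b$-th term and renumber. This gives $k$ numbers $\alpha_i=f_i(y)/g_i(y)$ with $\alpha_1\ge2$ and $\alpha_{i+1}\ge\alpha_i^T$. For $e\in\{0,\dots,T-1\}^k$, the polynomial
$$F_e=\prod_if_i^{e_i}g_i^{T-e_i}$$
has size at most $kTD$.

A sum of the $F_e$ over any set of indices has at most $(4kTD)^N$ possible monomials, and coefficients of absolute value at most $2^{2kTD}$. There are thus at most $2^{(4kTD)^{N+1}}$ distinct sums. This is fewer than the $2^{T^{N+2}}$ sets of indices, so two sums coincide. Evaluating at $y$ and dividing by $\prod_ig_i(y)^T$ gives
$$\sum_ec_e\prod_i\alpha_i^{e_i}=0,\qquad c_e\in\{-1,0,1\}\text{ not all zero.}$$

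Order the products lexicographically, with $e_k$ most significant. The ratio of two consecutive products is $\alpha_i/\prod_{j<i}\alpha_j^{T-1}$ for some $i$. Since $\alpha_j^{T-1}\le\alpha_{j+1}/\alpha_j$, this ratio is at least $\alpha_1\ge2$. So each product exceeds the sum of all earlier ones, which contradicts the relation. ∎

**Proof of Lemma 6.** Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $B_a$. We may take $\log\Delta=\mathrm{poly}(N,\beta)$. Consider the at most $N+1$ fixed numbers
$$\gamma\,(b_a)_i\,(R_a^\top v^*)_j\qquad\text{and}\qquad\gamma\min_{p\in\mathcal P_a}p\cdot v^*.$$
By Cramer's rule, each corner $p$ has an integer $k_p\in[1,\Delta]$ such that $k_pt_a(p)$ is an integer combination of these numbers, with coefficients of absolute value at most $\Delta$.

Keep every $\lceil\log_2(2\Delta)\rceil$-th term of the given sequence and multiply it by its $k_p$. Each of the resulting $J$ positive numbers is at most half the previous one, so their subset sums are distinct. Hence $2^J\le(2J\Delta+1)^{N+1}$, and $J=O(N\log(N\Delta))$. The original sequence has length at most $J\lceil\log_2(2\Delta)\rceil$. ∎

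## Appendix C. Proof of Theorem 1

**Step 1: the discount factor.** We use the standard root-separation argument for Blackwell optimality [8, 12]. Fix a pure $\sigma$ and a corner policy $\pi$, and let $v_\gamma$ be the discounted value of this pair. For each action $a$ and each corner $p$ of $\mathcal P_a$, consider
$$r_a+\gamma p_a\cdot v_\gamma-(v_\gamma)_{s(a)}\qquad\text{and}\qquad(p_a-p)\cdot v_\gamma. \tag{12}$$
If all these quantities are nonpositive, then $v_\gamma$ solves the Bellman equation and $(\sigma,\pi)$ is a discounted saddle point.

As in Lemma 7, each quantity in (12) is a quotient of integer polynomials of size $\mathrm{poly}(N)$ in $\gamma$ and the input numbers. Its denominator does not vanish for $\gamma\in(0,1)$.

Let $\Omega$ be the product of $|\text{numerator}|+|\text{denominator}|$ over all input numbers. Substitute the input and clear denominators. Each numerator in (12) becomes an integer polynomial in $1-\gamma$ with coefficients bounded by $(2\Omega)^D$, for a fixed polynomial $D=D(N)$. By Cauchy's root bound, each quantity in (12) has constant sign on $[\gamma_0,1)$, where
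$$\gamma_0=1-(2\Omega)^{-D-1}.$$
This number is computed with $\mathrm{poly}(N)$ operations and has $\mathrm{poly}(L)$ bits.

**Step 2: long-run average optimality.** Run Algorithm 1 at $\gamma_0$. It returns a pure $\sigma$ with $v^\sigma=v^*$. Let $\pi$ be a corner policy greedy for $v^*$. The quantities (12) are nonpositive at $\gamma_0$, and hence on all of $[\gamma_0,1)$.

Multiply the saddle-point inequalities by $1-\gamma$ and let $\gamma\to1$. This shows that $(\sigma,\pi)$ is a long-run average saddle point among pure positional agent policies and corner policies.

By [7, Theorem 2 and Corollary 1], which build on [11, 16], a long-run average polytopic RMDP has pure positional optimal policies in which the environment uses vertices. Apply this to the two RMDPs obtained by fixing $\sigma$ and by fixing $\pi$. It follows that $(\sigma,\pi)$ is a saddle point among all policies. The value is the gain of the resulting Markov chain, which is found by solving a linear system.

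**Step 3: operation count.** Greedy corners are found by lexicographic linear programming. Optimal MDP policies, worst-case values and the points of Center are also found by linear programming. By Fact A, Theorems 3 and 4, and Lemma 7, the total is $\mathrm{poly}(N,\beta,\log\kappa)$ operations.

Since $\kappa_{\gamma_0}$ is unknown, we try $\kappa=2,4,16,\dots$, squaring each time. Each run is stopped after the number of rounds in Theorem 4. Lemma 7 holds for every guess, and so does the correctness of a certificate of gap 0. The first guess with $\kappa\ge\kappa_{\gamma_0}$ succeeds, and it is at most $\max\{2,\kappa_{\gamma_0}^2\}$. Finally,
$$\log\kappa_{\gamma_0}\le\min\Big\{\log\kappa(\mathcal M),\ \log\frac n{1-\gamma_0}\Big\},$$
and the second term is $\mathrm{poly}(L)$.

**Step 4: bit lengths.** Corners and gaps have $\mathrm{poly}(L)$ bits by Cramer's rule. So does every level, since it has the form $\delta/2$ or $\delta^2/\delta_0$.

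Each $u'_a$ is computed from corner policies, a level and $\kappa$, through a bounded number of stages of linear programs and linear systems. It does not use earlier values of $u$, so lengths do not accumulate between rounds. The data of a probe are likewise obtained from $\pi$, $u$, $\mu$ and $\kappa$ in a bounded number of stages. The queries of Lemma 2 have polynomial length. Hence all numbers have $\mathrm{poly}(L)$ bits. ∎
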